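# PAIRS, TRIANGLES, AND DETERMINANTS: THE DIVERSITY SCORES THAT STRATIFICATION NEVER HURTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stratifying the randomness of a generator cannot reduce the expected number of fixed categories that a batch covers. This guarantee underlies EMPS, the exploration step of the protein sampler S³-Scaffold. However, batch diversity is usually computed from pairwise similarities, without fixed categories. We ask which similarity-based scores retain the guarantee. We answer this for all scores $\operatorname{tr}f(\mathbf G)$, where $\mathbf G$ is the batch's kernel matrix and $f$ is twice continuously differentiable on $(0,\infty)$. Stratification never lowers the expected score if and only if the score is, up to a multiple of the success count, a nonnegative mixture of the rank, regularized log-determinants, a pair penalty, and one exceptional triangle penalty. For Tsallis entropies, the admissible orders are exactly $[0,2]\cup\{3\}$. We then prove a sharp bound on the gain of every marginal-preserving sampler. In particular, none can multiply the geometric-mean Vendi score by more than $1.775$. Finally, when each parent receives two or more continuations, only the pair penalty and the success count retain the guarantee.

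## 1 INTRODUCTION

A batch of generated proteins is most useful when its successful members differ from one another. S³-Scaffold (Anonymous, 2026) pursues this goal with Exploration via Marginal-Preserving Stratification (EMPS), which divides the generator's randomness into equally likely cells and draws once from each. For any categories fixed before sampling, its Theorem 2 orders expected coverage: joint stratification is at least as good as single-axis stratification, which is at least as good as independent and identically distributed (IID) sampling. The experiments in that work instead measure diversity from structural similarities within each pool. The difference between the two readouts is left uncontrolled.

We ask what remains of the guarantee when similarity replaces categories. The question has three parts. **Choice of score**: which functions of the similarity matrix never suffer from stratification? **Size of the gain**: how much can any sampler gain while preserving marginals? **Branching**: does the guarantee survive when a parent is continued several times, as happens in a rollout?

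We answer these questions for spectral scores, which include kernel entropies and log-determinants. Our contributions are as follows:

- **A classification.** We determine all twice continuously differentiable spectral scores that stratification never hurts (Theorem 1). The converse is the main step. It combines Loewner's theorem with a moment problem in which one moment is missing, and the missing moment produces the triangle penalty.
- **A sharp ceiling.** For scores in this class without a triangle term, we find the largest possible gain over all kernels and all marginal-preserving samplers (Theorem 2).
- **A collapse under branching.** With several continuations per parent, the class shrinks to a two-parameter family (Theorem 3).

## 2 RELATED WORK

**Comparison with IID sampling.** Hoeffding (1956) compared unequal Bernoulli trials with their IID average. Bickel & van Zwet (1980) extended this comparison to real sums, and Berg et al. (1984, Chapter 7) relate it to negative definiteness on semigroups. Goldstein et al. (2011) compare nested stratifications for estimating integrals and suprema. The reduction to two slots by pair averaging is classical, and Anonymous (2026, Appendix E.9) uses it for categories. We use the same reduction and determine which spectral scores pass the resulting test.

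**Spectral diversity scores.** Log-determinants (Kulesza & Taskar, 2012) and Vendi scores (Friedman & Dieng, 2023; Pasarkar & Dieng, 2024) measure diversity through kernel eigenvalues. Farnia et al. (2026) study kernel entropy under IID sampling. The closest result to our positive direction is due to Briët & Harremoës (2009), who show that quantum Jensen divergences of order $0<q\le2$ have negative type on pure states. In our terms, this is the Tsallis ordering for batches of size two.

**Operator monotonicity.** Operator monotonicity of $-f'$ governs submodularity of spectral set functions (Audenaert et al., 2010; Friedland & Gaubert, 2013; Lewin & Sabin, 2014). Bilmes et al. (2026) apply this to the Vendi score. Our class is strictly larger, because normalized kernels admit the triangle term. Bhatia & Sano (2009) study Loewner matrices that are definite on vectors summing to zero. Our problem leads to a different hyperplane.

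**Limits of coupling.** Correlation gaps compare dependent and independent sampling with the same marginals (Agrawal et al., 2012), and Poisson constants are sharp for concave functions of coverage counts (Barman et al., 2021). Theorem 2 is an additive analogue for arbitrary kernels. It also applies to marginal-preserving couplings other than stratification, such as the correlated initialization of Vinograd et al. (2026) used without guidance.

## 3 FRAMEWORK AND RESULTS

### 3.1 Similarity-based diversity

Represent a successful design by a unit vector in a separable real Hilbert space, and a failed design by $0$. A batch $X_1,\dots,X_M$ has kernel matrix $G_{ij}=\langle X_i,X_j\rangle$ and success count $S_+=\operatorname{tr}\mathbf G$. For $f\in C^2(0,\infty)$, set $f(0)=0$, without requiring continuity at zero, and define

$$F_f=\operatorname{tr}f(\mathbf G)=\operatorname{tr}f\Big(\sum_iX_iX_i^\top\Big).\tag{1}$$

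Fixed categories are the case in which each category has its own basis vector. The nonzero eigenvalues are then the category counts. Thus $f=1$ gives coverage, $f=\lambda$ gives $S_+$, and $f=\lambda(\lambda-1)/2$ counts repeated pairs.

For batches without failures and $0\le q<\infty$, the Tsallis and Rényi entropies are

$$T_q=\frac{\operatorname{tr}(\mathbf G/M)^q-1}{1-q},\qquad H_q=\frac{\log\operatorname{tr}(\mathbf G/M)^q}{1-q}.$$

Both are defined by continuity at $q=0$ and $q=1$. The Vendi score of order $q$ is $e^{H_q}$.

### 3.2 Sampling schemes and safe scores

Let $\mu_1,\dots,\mu_M$ be the feature laws in $M$ equally likely cells. A partition $\mathcal P$ of the cells defines a scheme with independent slots, in which slot $i$ follows the average law of the block containing $i$. Singleton blocks give **Joint** sampling, and one block gives **IID** sampling. The rows or columns of the EMPS grid give its single-axis schemes.

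Call a symmetric batch score $F$ **safe** if $\mathbb E_{\rm Joint}F\ge\mathbb E_{\rm IID}F$ for every $M$, every dimension, and all finitely supported cell laws on unit vectors.

**Remark 1** Counting clusters after thresholding similarities is not safe. Take orthonormal $e_0,\dots,e_T$. Let one cell return $e_0$, and let every other cell return $0.6e_0+0.8e_j$ with $j$ uniform in $\{1,\dots,T\}$. Link outputs whose similarity exceeds $1/2$, and cluster by single linkage or greedy set cover. Joint sampling always gives one cluster. IID sampling omits $e_0$ with probability $(1-1/M)^M$, so its expected count tends to $1+(M-1)(1-1/M)^M$ as $T\to\infty$. For $M=100$, this is about $37.2$.

### 3.3 Classification of safe scores

For $t>0$, write $\ell_t(\lambda)=\log(1+\lambda/t)-\lambda\log(1+1/t)$.

**Theorem 1 (Safe spectral scores)** *For $f\in C^2(0,\infty)$, the following are equivalent.*

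*(i) The score $F_f$ is safe.*

*(ii) There are $b\in\mathbb R$, $\alpha,\beta,\gamma\ge0$, and a positive measure $\nu$ on $(0,\infty)$ with $\int\frac{\log(1+1/t)}{1+t}\,\nu(dt)<\infty$ such that, for $\lambda>0$,*

$$f(\lambda)=\alpha+b\lambda-\beta\lambda(\lambda-1)-\gamma\lambda(\lambda-1)(\lambda-2)+\int\ell_t(\lambda)\,\nu(dt).\tag{2}$$

*(iii) Let the cell laws be arbitrary, with failures allowed, and let $F_{f,k}$ score an independent uniform subset of $k$ slots. Whenever $\mathcal P$ refines $\mathcal P'$,*

$$\mathbb E_{\mathcal P}\,u(F_{f,k})\ge\mathbb E_{\mathcal P'}\,u(F_{f,k})\tag{3}$$

*for $u(x)=x$ and for $u(x)=-e^{-\eta x}$ with any $\eta>0$.*

The terms in equation 2 give, in order, the rank, the success count, the pair and triangle penalties

$$-\sum_{i\ne j}G_{ij}^2,\qquad-\sum_{i,j,l\ \text{distinct}}G_{ij}G_{jl}G_{li},\tag{4}$$

and a mixture of the scores $\log\det(\mathbf I+\mathbf G/t)-S_+\log(1+1/t)$. Appendix A proves sufficiency, and Appendix B proves necessity.

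**Remark 2** If $\nu\ne0$, then $\mathbb E_{\rm Joint}F_f>\mathbb E_{\rm IID}F_f$ unless $XX^\top$ has the same law in every cell (Appendix A.3).

### 3.4 The largest possible gain

**Theorem 2 (Sharp ceiling)** *Let $f$ satisfy equation 2 with $\gamma=0$, and let $N\sim\mathrm{Bin}(M,1/M)$. Let $X_1,\dots,X_M$ have any joint law whose marginals average to $\mu$. Relative to IID sampling from $\mu$,*

$$\mathbb EF_f(X_1,\dots,X_M)-\mathbb E_{\rm IID}F_f\le\mathbb E[S_+]\,\big(f(1)-\mathbb Ef(N)\big).\tag{5}$$

*For every $M$, equality holds for Joint sampling with $M$ orthonormal vectors, one per cell.*

For batches without failures, taking $f(\lambda)=-\lambda\log\lambda$ gives

$$\mathbb EH_1-\mathbb E_{\rm IID}H_1\le\mathbb E[N\log N]\le e^{-1}\sum_{j\ge1}\frac{\log(j+1)}{j!}=0.5734\ldots\tag{6}$$

The second inequality is the convex ordering of binomial and Poisson laws, and it becomes tight as $M\to\infty$. The best possible multiplier of the geometric-mean Vendi score is therefore $e^{0.5734\ldots}\approx1.774$. A sampler with a larger multiplier must have changed the single-sample distribution. Appendix C proves the theorem and shows why $\gamma=0$ is needed.

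### 3.5 Several continuations per parent

Now let the cells produce parent states, each with its own continuation law. Every parent receives $m$ conditionally independent continuations, and we score all $mM$ outputs. Equal offspring counts separate the effect of branching from that of selection.

**Theorem 3 (Collapse under branching)** *Fix $m\ge2$ and a safe score $F_f$. The inequality $\mathbb E_{\rm Joint}F_f\ge\mathbb E_{\rm IID}F_f$ holds for all parent and continuation laws if and only if*

$$f(\lambda)=b\lambda-\beta\lambda(\lambda-1),\qquad\beta\ge0.$$

*For every other safe $F_f$, it fails already with two parents.*

Appendix D gives the proof. Stratifying the parents can thus strictly lower the expected entropy or log-determinant of their offspring.

## 4 CONSEQUENCES FOR COMMON SCORES

Table 1 lists the consequences of Theorem 1 and its proof. Appendix E verifies each row.

**Table 1:** Safety of common diversity scores.

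| Score | Safe exactly when |
|---|---|
| $\log\det(\mathbf I+\mathbf G/t)$, $t>0$ | always |
| Tsallis entropy $T_q$ | $q\in[0,2]\cup\{3\}$ |
| Rényi entropy $H_q$ | $q\in[0,1]$ |
| Vendi score $e^{H_q}$ | $q=0$ |
| $F_f$ with $f$ bounded | $f$ is a nonnegative constant |

**Soft cluster counts.** A cluster count gives bounded credit to each group of duplicates. By the last row, the only safe scores $F_f$ with bounded $f$ are multiples of the rank. This excludes the natural soft counts $f(\lambda)=\lambda/(\lambda+t)$ and $f(\lambda)=1-e^{-\lambda}$, although both are concave.

**A benchmark readout with a guarantee.** The MotifBench score used by Anonymous (2026) applies

$$\phi(x)=\frac{110x}{x+5}=550\int_0^\infty(1-e^{-\eta x})e^{-5\eta}\,d\eta$$

to the cluster count of a random 50-design subset. Replace that count by $\log_2\det(\mathbf I+\mathbf G)$ for any fixed normalized structural embedding. Equation 3 then gives Joint $\ge$ single-axis $\ge$ IID for the expected reported score, before rollout reweighting, with no residual term.

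## 5 DISCUSSION

Safety concerns all batch sizes and kernels. An unsafe score may still improve for a particular generator, and the counterexamples in Appendix B may require large batches. The positive results assume a positive semidefinite similarity, so they do not apply directly to raw alignment scores or Foldseek clusters. We have not classified nonsmooth $f$, and we report no experiments.

## 6 CONCLUSION

The coverage guarantee of EMPS extends from categories to graded similarity. Among the spectral scores in equation 1, it holds exactly for those in equation 2. Without the triangle term, the gain has a sharp ceiling shared by all marginal-preserving samplers. Under branching, only the pair penalty and the success count remain.

---

**Appendix guide.** Appendix A proves (ii) ⇒ (iii) in Theorem 1, and Appendix B proves (i) ⇒ (ii). The implication (iii) ⇒ (i) is immediate. Appendices C and D prove Theorems 2 and 3, and Appendix E proves Table 1. We abbreviate positive semidefinite as PSD.

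## A SUFFICIENCY

### A.1 The interaction between two slots

Assume equation 2. On $[0,M]$ we have $|\ell_t|\le C_M\log(1+1/t)/(1+t)$, so $F_f$ is bounded for each $M$. Fix all vectors except two, call the fixed ones $z_l$, and put $\mathbf A=\sum_lz_lz_l^\top$. For $x,y$ of norm zero or one, define

$$J(x,y)=\operatorname{tr}\big[f(\mathbf A+xx^\top)+f(\mathbf A+yy^\top)-f(\mathbf A)-f(\mathbf A+xx^\top+yy^\top)\big].$$

**Lemma 1** *The kernel $J$ is PSD.*

*Proof.* It suffices to treat each term of equation 2. Linear terms give $J=0$.

After failed slots are deleted, $\mathbf G-\mathbf I$ has zero diagonal. The quadratic and cubic terms therefore have traces $-\operatorname{tr}(\mathbf G-\mathbf I)^2$ and $-\operatorname{tr}(\mathbf G-\mathbf I)^3$, which proves equation 4. Their interaction kernels are

$$2\langle x,y\rangle^2\qquad\text{and}\qquad6\langle x,y\rangle\langle x,\mathbf Ay\rangle.$$

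Both are products of PSD kernels.

For $\ell_t$, put $\mathbf R=(t\mathbf I+\mathbf A)^{-1}$ and $\hat x=\mathbf R^{1/2}x/\sqrt{1+\langle x,\mathbf Rx\rangle}$. Adding $xx^\top+yy^\top$ to $\mathbf A$ multiplies $\det(\mathbf I+\mathbf A/t)$ by

$$(1+\langle x,\mathbf Rx\rangle)(1+\langle y,\mathbf Ry\rangle)-\langle x,\mathbf Ry\rangle^2.$$

Consequently,

$$J(x,y)=-\log\big(1-\langle\hat x,\hat y\rangle^2\big)=\sum_{n\ge1}\frac{\langle\hat x,\hat y\rangle^{2n}}n,\tag{7}$$

which is PSD. The rank term follows because $\log(1+\lambda/t)/\log(1/t)\to\mathbf 1\{\lambda>0\}$ as $t\downarrow0$. □

### A.2 Pair averaging

A bounded measurable PSD kernel has nonnegative integral against $\zeta\otimes\zeta$ for any finite signed measure $\zeta$. To see this, sample $n$ points from the normalization of $|\zeta|$, apply positivity with the signs of $\zeta$ as coefficients, take expectations, and let $n\to\infty$.

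With the other slots fixed, $F_f=a(x)+a(y)-J(x,y)$ for some function $a$. Also, $e^{-\eta F_f}=e^{-\eta a(x)}e^{-\eta a(y)}e^{\eta J(x,y)}$ is PSD. Thus both types of utility in Theorem 1 satisfy

$$\iint u\big(F_f(x,y,z_1,z_2,\dots)\big)\,\zeta(dx)\zeta(dy)\le0\quad\text{if $\zeta$ has total mass zero.}\tag{8}$$

Let $U(x,y)$ be the expectation of $u(F_{f,k})$ over the subset and the other slots. It is symmetric. It also satisfies equation 8, since subsets omitting either slot contribute zero to that integral. Replacing two slot laws $\pi+\zeta$ and $\pi-\zeta$ by two copies of $\pi$ changes the expected utility by $\iint U\,d\zeta\,d\zeta\le0$.

Start from scheme $\mathcal P$, and encode each slot law by its mixing weights on $\mu_1,\dots,\mu_M$. Within each block of $\mathcal P'$, repeatedly average the two most distant weight vectors. Their total squared distance to the block mean decreases geometrically, so the weights converge to those of $\mathcal P'$. Expected utility is a polynomial in the weights, and equation 3 follows. □

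### A.3 Strict gain

Suppose $XX^\top$ has different laws in cells $i$ and $j$, and put $\zeta=(\mu_i-\mu_j)/2$. Integrating equation 7 gives

$$\sum_{n\ge1}\frac1n\Big\|\int(\hat x\hat x^\top)^{\otimes n}\,\zeta(dx)\Big\|^2.$$

If this vanished, the bounded Hilbert–Schmidt operator $\hat x\hat x^\top$ would have the same moments, and hence the same law, in both cells. That is impossible because

$$xx^\top=\frac{\mathbf R^{-1/2}\hat x\hat x^\top\mathbf R^{-1/2}}{1-\|\hat x\|^2}.$$

The sum is therefore positive for every $t$ and $\mathbf A$. If $\nu\ne0$, averaging this pair strictly lowers the expected score, and later averaging cannot raise it. □

## B NECESSITY

Assume throughout this appendix that $F_f$ is safe.

### B.1 A two-slot test

**Lemma 2** *Let $F$ be any safe score. Let $Z_1,\dots,Z_n$, $n\ge0$, be IID from a finitely supported law $\mu$ on unit vectors. For every finitely supported signed measure $\zeta$ on unit vectors with total mass zero,*

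$$\iint\mathbb EF(x,y,Z_1,\dots,Z_n)\,\zeta(dx)\zeta(dy)\le0.\tag{9}$$

*Proof.* First suppose that $\mu$ charges every point in the support of $\zeta$. For small $\varepsilon$, use the cell laws $\mu+\varepsilon\zeta,\mu-\varepsilon\zeta,\mu,\dots,\mu$. Then $\mathbb E_{\rm Joint}F-\mathbb E_{\rm IID}F$ is $-\varepsilon^2$ times the integral. The general case follows by continuity in the weights of $\mu$. □

### B.2 Prescribed matrices from an IID background

A *rooted block* is a matrix

$$\mathbf B=\begin{pmatrix}1&\kappa\sqrt a\\\kappa\sqrt a&1+a\end{pmatrix},\qquad a>0,\quad0\le\kappa<1,$$

whose first coordinate is called its root. Form $\mathbf B\oplus_\varepsilon\mathbf B'$ from $\mathbf B\oplus\mathbf B'$ by putting $\varepsilon$ in the two entries joining the roots. Set

$$\Delta_\varepsilon(\mathbf B,\mathbf B')=\operatorname{tr}f(\mathbf B\oplus_\varepsilon\mathbf B')-\operatorname{tr}f(\mathbf B\oplus\mathbf B').$$

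**Lemma 3** *For rooted blocks $\mathbf B_1,\dots,\mathbf B_p$, real $c_1,\dots,c_p$, and $0<\varepsilon<\min_j(1-\kappa_j^2)$,*

$$\sum_{j,j'}c_jc_{j'}\Delta_\varepsilon(\mathbf B_j,\mathbf B_{j'})\le0.$$

*Proof.* Fix integers $L,n,T$, with $n$ large enough that $\tau_j=pLa_j/n\le1/2$ for all $j$. Index *groups* by $(j,l)$ with $j\le p$ and $l\le L$. Take mutually orthonormal vectors $w$, $v_{jl}$, $y_{jl}^\pm$, and $e_1,\dots,e_T$. Let $\mu$ be the law of

$$\sqrt{\tau_j}\,v_{jl}+\sqrt{1-\tau_j}\,e_h$$

for uniform $(j,l,h)$. Define the probes

$$x_{jl}^-=\kappa_jv_{jl}+\sqrt{1-\kappa_j^2}\,y_{jl}^-,\qquad x_{jl}^+=\kappa_jv_{jl}+\sqrt\varepsilon\,w+\sqrt{1-\kappa_j^2-\varepsilon}\,y_{jl}^+.$$

Apply equation 9 with $\zeta=L^{-1}\sum_{j,l}c_j(\delta_{x_{jl}^+}-\delta_{x_{jl}^-})$. We let $T$, $n$, and $L$ tend to infinity, in that order.

As $T\to\infty$, the $n$ sampled indices $h$ are distinct with probability tending to one. The score ranges over a finite set independent of $T$, so we may assume they are distinct.

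Let $n_{jl}$ count the draws in group $(j,l)$. Their kernel matrix is $(1-\tau_j)\mathbf I+\tau_j\mathbf 1\mathbf 1^\top$, and different groups are orthogonal. Change coordinates orthogonally within each nonempty group so that one coordinate is the normalized all-ones vector. Only this coordinate interacts with the probes. Its diagonal entry and its entry against a probe of the same group are

$$1-\tau_j+\tau_jn_{jl}\qquad\text{and}\qquad\kappa_j\sqrt{\tau_jn_{jl}}.$$

Fix the groups of the two probes. The full kernel matrix splits into a core of order at most four, containing the probes and their groups' all-ones coordinates, and a remainder independent of the probe signs. The remainder cancels in the alternating sum over the four sign choices.

Each distinct vector in the batch has a component, orthogonal to all the other distinct vectors, of squared norm at least

$$\lambda_0=\min\big\{\tfrac12,\ \min_j(1-\kappa_j^2-\varepsilon)\big\}>0.$$

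Repeating a probe preserves the span and increases $\sum xx^\top$. Hence every nonzero eigenvalue of a core is at least $\lambda_0$. The core's trace is bounded uniformly in $n$, since $\tau_jn_{jl}\le pLa_j$. Its spectrum therefore lies in a fixed set $\{0\}\cup[\lambda_0,C]$, on which $f$ is continuous.

As $n\to\infty$, we have $\tau_j\to0$ and $\tau_jn_{jl}\to a_j$ in probability, so bounded convergence applies. Probes from different groups have inner product $\varepsilon$ if both signs are positive, and zero otherwise. Their alternating sum tends to $\Delta_\varepsilon(\mathbf B_j,\mathbf B_{j'})$. For probes from the same group, it tends to a finite number $\Gamma_j$ independent of $L$. Thus

$$\sum_{j,j'}c_jc_{j'}\Delta_\varepsilon(\mathbf B_j,\mathbf B_{j'})+\frac1L\sum_jc_j^2\big(\Gamma_j-\Delta_\varepsilon(\mathbf B_j,\mathbf B_j)\big)\le0.$$

Let $L\to\infty$. □

### B.3 Positivity on a hyperplane

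Put $g(s)=-f'(1+s)$ for $s>-1$. Square brackets denote divided differences, with $g[s,s]=g'(s)$. Let $V$ be the space of finitely supported signed measures $\omega$ on $(-1,\infty)$ with $\int s\,d\omega=0$, and define

$$\mathcal L(\omega,\omega')=\iint g[s,s']\,\omega(ds)\,\omega'(ds').$$

**Lemma 4** *The form $\mathcal L$ is PSD on $V$.*

*Proof.* For a positive definite $\mathbf H$ with eigenvalues $\lambda_i$, and a symmetric $\mathbf E$ written in its eigenbasis, the standard trace expansion is

$$\operatorname{tr}f(\mathbf H+\varepsilon\mathbf E)=\operatorname{tr}f(\mathbf H)+\varepsilon\sum_if'(\lambda_i)E_{ii}+\frac{\varepsilon^2}2\sum_{i,j}f'[\lambda_i,\lambda_j]E_{ij}^2+o(\varepsilon^2).$$

It holds for polynomials and extends by approximation in $C^2$.

Let $\omega_{\mathbf B}$ be the spectral measure of $\mathbf B-\mathbf I$ at the root. The perturbation joining two roots has zero diagonal blocks, so

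$$\Delta_\varepsilon(\mathbf B,\mathbf B')=-\varepsilon^2\mathcal L(\omega_{\mathbf B},\omega_{\mathbf B'})+o(\varepsilon^2).$$

By Lemma 3, $\mathcal L$ is PSD on the span of the measures $\omega_{\mathbf B}$. We show that this span is $V$.

Taking $\kappa=0$ gives $\delta_0$. Next let $-1<s_-<0<s_+$ satisfy $(1+s_-)(1+s_+)>1$. Then $a=s_-+s_+$ and $\kappa^2=-s_-s_+/a$ define a rooted block for which $\mathbf B-\mathbf I$ has eigenvalues $s_\pm$. Its spectral measure has mean zero, so it is a positive multiple of $\delta_{s_+}/s_+-\delta_{s_-}/s_-$.

These pairs form a connected graph on the nonzero points. Indeed, any two negative points have a common positive neighbor, and every positive point has a negative neighbor. The span therefore contains $\delta_s/s-\delta_{s'}/s'$ for all nonzero $s,s'$. Together with $\delta_0$, these measures span $V$. □

### B.4 Analyticity

We use the following form of Loewner's theorem (Löwner, 1934; Simon, 2019). *Let $r$ be $C^1$ on an open interval $I$, and suppose every matrix $(r[s_i,s_j])$ with nodes in $I$ is PSD. Then $r$ is real analytic. If $I=(-1,\infty)$, there is a finite positive measure $\sigma$ on $[0,1]$ with*

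$$r(s)=r(0)+\int\frac{s}{1+\theta s}\,\sigma(d\theta).\tag{10}$$

Fix distinct $s_1,s_2>-1$ and an open interval $I\subset(-1,\infty)$ avoiding them. For $s\in I$, the functional $h\mapsto h[s_1,s_2,s]$ belongs to $V$. The value of $\mathcal L$ on two such functionals is

$$g[s_1,s_1,s_2,s_2,s,s']=r[s,s'],\qquad r(s)=g[s_1,s_1,s_2,s_2,s].$$

The function $r$ is $C^1$ on $I$, so Lemma 4 and Loewner's theorem make it analytic there. Since $g$ differs from $(s-s_1)^2(s-s_2)^2r(s)$ by a polynomial, $g$ is analytic on $I$. Varying the nodes shows that $g$ is analytic on $(-1,\infty)$.

Its divided differences are now continuous in all nodes. Letting $s_1,s_2\to0$ shows that $r(s)=g[0,0,0,0,s]$ satisfies the hypothesis of Loewner's theorem on all of $(-1,\infty)$. It therefore has the form in equation 10.

### B.5 The missing moment

Near zero, write

$$g(s)=g(0)+\sum_{k\ge0}(-1)^k\Lambda_ks^{k+1},\qquad g[s,s']=\sum_{i,j\ge0}(-1)^{i+j}\Lambda_{i+j}s^is'^j.$$

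Define a linear functional on polynomials by $\Lambda(\theta^k)=\Lambda_k$. Comparing coefficients in equation 10 gives $\Lambda(\theta^4P)=\int P\,d\sigma$ for every polynomial $P$.

Evaluation at zero belongs to $V$, as does every divided difference of order at least two at distinct nodes. Letting the nodes tend to zero in Lemma 4 shows that the matrix $(\Lambda_{i+j})_{i,j\in\{0,2,3,\dots\}}$ is PSD. The moment $\Lambda_1$ does not occur in this matrix.

By Cauchy–Schwarz,

$$\Lambda(\theta^2P)^2\le\Lambda_0\,\Lambda(\theta^4P^2)=\Lambda_0\int P^2\,d\sigma.$$

The Riesz representation theorem gives $\chi\in L^2(\sigma)$ with $\|\chi\|^2\le\Lambda_0$ and $\Lambda(\theta^2P)=\int P\chi\,d\sigma$. Replacing $P$ by $\theta^2P$ gives $\int P\,d\sigma=\int P\theta^2\chi\,d\sigma$ for every polynomial. Hence $\theta^2\chi=1$ almost everywhere for $\sigma$.

Define the finite positive measure $\rho=\chi^2\sigma+(\Lambda_0-\|\chi\|^2)\delta_0$. Its mass is $\Lambda_0$, and for $k\ge2$,

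$$\int\theta^k\,d\rho=\int\theta^{k-2}\chi\,d\sigma=\Lambda_k.$$

The analytic functions $g(s)-g(0)$ and $\int s/(1+\theta s)\,d\rho$ thus have the same Taylor coefficients, except possibly that of $s^2$. Write their difference as $3\gamma s^2$. Integration gives, for all $s>-1$,

$$f(1+s)=f(1)+f'(1)s-\gamma s^3+\int_{[0,1]}\frac{\log(1+\theta s)-\theta s}{\theta^2}\,\rho(d\theta),\tag{11}$$

where the integrand is $-s^2/2$ at $\theta=0$.

### B.6 Conditions at infinity and at zero

Apply equation 9 with $\mu=\delta_x$ and $\zeta=\delta_x-\delta_y$, where $x\perp y$. This gives

$$f(n+2)-2f(n+1)+f(n)\le2f(1)-f(2).$$

Equation 11 gives $f''(\lambda)=-6\gamma\lambda+O(1)$ at infinity, so $\gamma\ge0$.

Next take $n=0$ and $\langle x,y\rangle=1-\varepsilon$. Equation 9 gives $f(\varepsilon)\ge f(2)-f(2-\varepsilon)$, so $\liminf_{\lambda\downarrow0}f(\lambda)\ge0$. The integrand in equation 11 is nonpositive and decreases as $s\downarrow-1$. By monotone convergence, $\alpha=f(0+)$ exists in $[0,\infty)$ and $\int-\log(1-\theta)\,d\rho<\infty$. In particular, $\rho(\{1\})=0$.

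Set $\beta=\rho(\{0\})/2$ and $b=f(1)-\alpha$. Let $\nu$ be the image of $\theta^{-2}\rho|_{(0,1)}$ under $t=(1-\theta)/\theta$. Then

$$\int\frac{\log(1+1/t)}{1+t}\,d\nu=\int_{(0,1)}\frac{-\log(1-\theta)}\theta\,d\rho<\infty.$$

From each term of equation 11, subtract its affine interpolant at $\lambda=0+$ and $\lambda=1$. This turns $s^2$, $s^3$, and $\log(1+\theta s)$ into $\lambda(\lambda-1)$, $\lambda(\lambda-1)(\lambda-2)$, and $\ell_t(\lambda)$, respectively. Equation 2 follows. □

## C THE SHARP CEILING

### C.1 Reduction to resampling one batch

Let $\Phi(\pi)=\int F_f\,d\pi^{\otimes M}$. By equation 8, its second derivative along any segment of probability laws is nonpositive. For the empirical law $\hat\mu=M^{-1}\sum_i\delta_{X_i}$, it follows that

$$\Phi(\hat\mu)\le\Phi(\mu)+M\int h\,d(\hat\mu-\mu),\qquad h(x)=\int F_f(x,\cdot)\,d\mu^{\otimes(M-1)}.$$

The last integral in the inequality has mean zero, so $\mathbb E\Phi(\hat\mu)\le\mathbb E_{\rm IID}F_f$. It suffices to prove, for each fixed batch,

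$$F_f(x_1,\dots,x_M)-\Phi(\hat\mu)\le S_+\big(f(1)-\mathbb Ef(N)\big).\tag{12}$$

### C.2 Orthogonal vectors lose the most

For $\boldsymbol n\in[0,\infty)^M$, put $\mathbf A(\boldsymbol n)=\sum_in_ix_ix_i^\top$ and

$$\Psi(\boldsymbol n)=\operatorname{tr}f(\mathbf A(\boldsymbol n))-\sum_i\|x_i\|^2f(n_i).$$

Let $\boldsymbol N$ be multinomial with $M$ trials and uniform probabilities. Equation 12 says that $\mathbb E\Psi(\boldsymbol N)\ge\Psi(\mathbf 1)$.

First take $f=\ell_t$, and set $\mathbf R=(t\mathbf I+\mathbf A(\boldsymbol n))^{-1}$. Then

$$\partial_i\partial_j\Psi=\mathbf 1\{i=j\}\frac{\|x_i\|^2}{(t+n_i)^2}-\langle x_i,\mathbf Rx_j\rangle^2.$$

Since $\mathbf A(\boldsymbol n)\succeq n_ix_ix_i^\top$, we have $\langle x_i,\mathbf Rx_i\rangle\le\|x_i\|^2/(t+n_i)$. The Hessian has nonnegative diagonal entries and nonpositive off-diagonal entries. Hence $\Psi$ is convex along every direction $e_i-e_j$.

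We now use pipage rounding (Ageev & Sviridenko, 2004) in its pivotal form (Deville & Tillé, 1998). Write $\mathbf 1$ as the sum of $M$ uniform probability vectors. If one vector has two positive coordinates $p_i,p_j$, move both masses to $i$ with probability $p_i/(p_i+p_j)$, and otherwise to $j$. Continue until it is a basis vector, treating the $M$ vectors independently.

Each step has mean zero and is parallel to some $e_i-e_j$, so it cannot lower $\mathbb E\Psi$. Each final basis vector is uniform, so their sum has the law of $\boldsymbol N$. This proves equation 12 for $\ell_t$.

Equation 12 is linear in $f$, involves finitely many of its values, and is an equality for $f=\lambda$. It passes to the rank by the limit in Lemma 1, and to the pair penalty because $2t^2\ell_t(\lambda)\to-\lambda(\lambda-1)$ as $t\to\infty$. Taking mixtures proves equation 5.

For $M$ orthonormal vectors, one per cell, the Joint and IID expectations are $Mf(1)$ and $M\mathbb Ef(N)$. This gives equality. □

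**The triangle term.** Split $M=2n$ cells equally between two orthogonal vectors. The triangle penalty gains

$$n(2n-1)(n-1)-2n(n-1)(n-2)=3n(n-1).$$

No bound linear in $M$ is therefore possible when $\gamma>0$.

## D SEVERAL CONTINUATIONS

### D.1 Sufficiency and reduction to pairs

For a family $p$ of outputs, write $\mathbf Y_p=\sum_{x\in p}xx^\top$. If $f=b\lambda-\beta\lambda(\lambda-1)$, two families interact only through $-2\beta\operatorname{tr}(\mathbf Y_p\mathbf Y_{p'})$. This is the negative of a PSD kernel, so Appendix A.2 proves the ordering.

Conversely, suppose the ordering holds with two parents. Then

$$Q(\zeta)=\iint F_f(p,p')\,\zeta(dp)\zeta(dp')\le0$$

whenever $\zeta$ is a multiple of a difference of two finite mixtures of laws $\pi^{\otimes m}$. By polarization, the symmetrized point mass at $(x_1,\dots,x_m)$ equals

$$\frac1{m!}\sum_{\emptyset\ne S\subseteq\{1,\dots,m\}}(-1)^{m-|S|}\Big(\sum_{i\in S}\delta_{x_i}\Big)^{\otimes m}.$$

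Thus $Q(\zeta)\le0$ for every finitely supported $\zeta$ of mass zero on unordered $m$-tuples. We may work with pairs, by appending $m-2$ copies of one fixed unit vector orthogonal to all the others. This adds only a constant to the score.

### D.2 Excluding the rank and the determinants

Let $a_1,a_2,a_3\in\mathbb R^2$ be unit vectors at mutual angles of $120^\circ$. In $\mathbb R^2\otimes\mathbb R^2$, take the orthonormal pairs

$$p_i=\{a_i\otimes e_1,a_i\otimes e_2\},\qquad p_i'=\{e_1\otimes a_i,e_2\otimes a_i\},$$

and set $\zeta=\sum_i(\delta_{p_i}-\delta_{p_i'})$.

If the matrix of inner products between two orthonormal pairs has singular values $c_1,c_2$, their combined score is $4f(1)+h(c_1)+h(c_2)$, where

$$h(c)=f(1+c)+f(1-c)-2f(1).$$

The singular values are $(1,1)$ for identical pairs, $(\frac12,\frac12)$ for distinct pairs of the same type, and $(1,0)$ for pairs of opposite types. There are $6$, $12$, and $18$ ordered choices, respectively, and the last kind has negative sign. Hence

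$$Q(\zeta)=12h(1)+24h(\tfrac12)-18h(1)=6\big(4h(\tfrac12)-h(1)\big).$$

The terms with coefficients $b,\beta,\gamma$ contribute zero. The remaining terms give

$$\frac{Q(\zeta)}6=\alpha+\int\Big[4\log\Big(1-\frac1{4(1+t)^2}\Big)-\log\Big(1-\frac1{(1+t)^2}\Big)\Big]\nu(dt).$$

The integrand is strictly positive because $(1-z/4)^4>1-z$ for $0<z<1$. Therefore $\alpha=0$ and $\nu=0$.

### D.3 Excluding the triangle

The part of $F_f(p,p')$ depending on both pairs is now

$$-2\beta\operatorname{tr}(\mathbf Y_p\mathbf Y_{p'})-3\gamma\operatorname{tr}\big[(\mathbf Y_p^2-\mathbf Y_p)\mathbf Y_{p'}+\mathbf Y_p(\mathbf Y_{p'}^2-\mathbf Y_{p'})\big].$$

Write $\delta_{ij}$ for the point mass at the pair of basis vectors $\{e_i,e_j\}$, and take

$$\zeta=\delta_{12}-\delta_{34}-c(\delta_{11}+\delta_{22}-2\delta_{12}).$$

Then $\int\mathbf Y\,d\zeta=\operatorname{diag}(1,1,-1,-1)$ and $\int(\mathbf Y^2-\mathbf Y)\,d\zeta=-2c\operatorname{diag}(1,1,0,0)$. Hence $Q(\zeta)=-8\beta+24\gamma c$. Letting $c\to\infty$ forces $\gamma=0$, which proves Theorem 3. □

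## E COMMON SCORES

**Log-determinants and Tsallis entropies.** The function $\log(1+\lambda/t)$ differs from $\ell_t$ by a linear term, so its score is safe.

The entropy $T_q$ is an increasing affine function of $F_{f_q}$, where $f_q(\lambda)=(\lambda^q-\lambda)/(1-q)$ and $f_1(\lambda)=-\lambda\log\lambda$. For $0<q<2$,

$$f_q(\lambda)=\frac q{\Gamma(q)\Gamma(2-q)}\int_0^\infty\ell_t(\lambda)\,t^{q-1}\,dt,$$

because both sides vanish at $0$ and $1$ and have second derivative $-q\lambda^{q-2}$. Also,

$$f_0=1-\lambda,\qquad f_2=-\lambda(\lambda-1),\qquad f_3=-\tfrac32\lambda(\lambda-1)-\tfrac12\lambda(\lambda-1)(\lambda-2).$$

Every other order violates the necessary condition $f''(\lambda)=-6\gamma\lambda+O(1)$ at infinity.

**Bounded functions.** If $f$ satisfies equation 2 and is not affine, then $f''(\lambda)\le-c/\lambda^2$ for some $c>0$ and all large $\lambda$. Either $f'$ has a negative, possibly infinite, limit, or $f'(\lambda)\ge c/\lambda$ eventually. In both cases $f$ is unbounded. A bounded safe $f$ therefore equals $\alpha$.

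**Rényi entropies and Vendi scores.** For $q<1$, the score $\operatorname{tr}\mathbf G^q$ is safe. Equation 3 and the identity $\log x=\int_0^\infty(e^{-\eta}-e^{-\eta x})\,d\eta/\eta$ show that $H_q$ is safe. The scores $H_1=T_1$ and $e^{H_0}=\operatorname{rank}\mathbf G$ are also safe.

For the remaining cases, take orthonormal $x,y_1,\dots,y_L$. Apply Lemma 2 with $n=M-2$, $\mu=\delta_x$, and $\zeta=\delta_x-L^{-1}\sum_l\delta_{y_l}$. As $L\to\infty$, safety requires

$$v(M)-2v(M-1)+v(M-2)\le0,$$

where $v(z)$ is the score of a batch with $z$ copies of $x$ and $M-z$ further orthonormal vectors. For $q\ne1$, the entropy of this batch is $(1-q)^{-1}\log W$ plus a constant, where $W(z)=z^q+M-z$. The following estimates hold uniformly for real $z\in[M-2,M]$ as $M\to\infty$.

- If $q>1$, then $H_q''\sim q/((q-1)M^2)>0$. Both $H_q$ and $e^{H_q}$ are strictly convex.
- If $0<q<1$, then $(e^{H_q})''$ has the sign of $\frac q{1-q}W'^2+WW''$, which tends to $q/(1-q)>0$.
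- If $q=1$, then $H_1=\log M-z\log z/M$, and $(e^{H_1})''$ has the sign of $(1+\log z)^2-M/z$, which is eventually positive.

In each case, strict convexity contradicts the required inequality. This completes the proof of Table 1. □
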